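# Riding Out of a Repeated Eigenvalue: Which Symmetries Does Ridge Rider Break?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge Rider (RR) searches for diverse solutions by following Hessian eigenvectors away from a maximally symmetric saddle. Symmetry makes the eigenvalues at that saddle repeat, so the eigenvector to be followed is not determined. We ask which ridges leave such a saddle, and which of them RR takes. For a generic loss with $N$ interchangeable units, exactly $2^N-2$ ridges leave through each repeated eigenspace of negative curvature. They form $N-1$ symmetry classes, and a simple rule reaches every class in $N-1$ rides. RR's greatest-overlap rule is far more selective. From a random eigenvector, an exactly tracked ride splits off $N^{1-1/J+o(1)}$ units, where $J$ has the Borel law $\mathbb P(J=j)=\mathrm e^{-j}j^{j-1}/j!$. With a fixed step size it splits off a single unit with probability tending to one. The proof rests on an exact identity. If a polynomial $p$ has $N$ independent standard normal roots, then the values of $-N^2p/p''$ at its critical points, listed in random order, are independent $\chi^2_1$ variables.

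## 1 Introduction

Many learning problems contain interchangeable units, such as neurons in a layer or actions with equal payoffs. A good solution often has to treat these units differently, and different ways of doing so give different kinds of solution. Parker-Holder et al. [1] proposed RR to explore these possibilities. It starts at a symmetric saddle, steps along a Hessian eigenvector, and then repeatedly moves along the new eigenvector that best overlaps the old one.

The same paper shows that interchangeable units force repeated eigenvalues. It suggests that one direction per distinct eigenvalue can sometimes suffice. Its step-size guarantees, however, require a positive eigengap, which is absent exactly where the symmetry gets broken. What happens when RR starts along a repeated eigenvalue?

We answer this for permutation symmetry. The eigenspace contains a sphere of starting directions, but only finitely many of them continue as ridges. A ride started in a typical direction turns at its first update and is then drawn to one of those ridges. Which one depends on the starting direction and the update rule, and on no further feature of the loss.

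Section 2 fixes the setting. Section 3 classifies the ridges, gives a rule that finds every class, and determines what the greatest-overlap rule selects. Section 4 applies the results to the lever game of [1]. Related work and all proofs are in the Appendix.

## 2 Background

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be smooth, with Hessian $\mathcal H(\theta)$. We assume that $\mathcal L$ is invariant under an orthogonal action of the symmetric group $\mathfrak S_N$, with $N\ge3$, and that $\theta=0$ is a critical point. Put $n=N-1$ and
$$V=\Big\{x\in\mathbb R^N:\sum_i x_i=0\Big\}.$$
Let $P$ be the orthogonal projection onto $V$, and let $\delta_i$ be the coordinate vectors. For a nonempty proper subset $S\subset[N]$, put $v_S=P\mathbf 1_S/|P\mathbf 1_S|$.

**The repeated eigenvalue.** Fix an eigenvalue $\lambda_*<0$ of $\mathcal H(0)$. We make two assumptions.

1. Its eigenspace is one copy of the representation $V$. We identify the two isometrically.
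2. The third derivative of $\mathcal L$ at $0$ does not vanish on $V$.

Every symmetric cubic form on $V$ is a multiple of $\sum_i x_i^3$. Hence $\nabla^3\mathcal L(0)[x,y,z]=c\sum_ix_iy_iz_i$ on $V$. We choose the sign of the identification so that $c>0$.

Both assumptions are generic for the $N$-equivalent parameter sets of [1]. With $m$ parameters per set, the Hessian acts on $V\otimes\mathbb R^m$ as $I\otimes\Sigma$. We need $\lambda_*$ to be a simple eigenvalue of $\Sigma$ that does not also occur on the invariant vectors, and we need $c\ne0$.

**Ridges and rides.** A *ridge* is a $C^1$ unit-speed curve $\gamma:[0,s_0)\to\mathbb R^d$ such that $\gamma(0)=0$, $\gamma'(0)\in V$, and $\gamma'(s)$ is always an eigenvector of $\mathcal H(\gamma(s))$. Ridges that agree near $0$ are identified.

Near the saddle, $n$ eigenvalues lie close to $\lambda_*$. We number them in decreasing order and call that number the *rank*. A *ride* first moves to $\theta_1=\alpha v$, where $v\in V$ is a unit vector. We study three ways to continue.

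- The *rank-$k$ ride* is the integral curve of the unit eigenvector of rank $k$, oriented away from the saddle.
- The *tracked ride* is the rank-$k$ ride whose eigenvector at $\theta_1$ has the greatest overlap with $v$. It models RR with exact tracking after the first step.
- The *fixed-step ride* is the inner loop of exact RR, without a stopping test. Put $f_0=v$, let $f_t$ be a unit eigenvector of $\mathcal H(\theta_t)$ maximizing $\langle f_t,f_{t-1}\rangle$, and set $\theta_{t+1}=\theta_t+\alpha f_t$.

A ride *converges* to a ridge $\gamma$ if the two, stopped when $\langle\theta,\gamma'(0)\rangle$ reaches $\rho$, have Hausdorff distance tending to zero as $\alpha\to0$. Here $\rho>0$ is a small constant depending on $\mathcal L$.

## 3 Method

We begin by listing the ridges and showing how to reach them.

**Theorem 1.** *There are exactly $2^N-2$ ridges: one ridge $\gamma_S$ with initial tangent $v_S$ for each nonempty proper $S\subset[N]$.*

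*If $v$ has distinct coordinates, its rank-$k$ ride converges to $\gamma_S$, where $S$ indexes the $k$ largest coordinates of $v$. For small $\alpha$, the loss decreases along this ride, and the eigenvalue being followed stays simple and negative.*

Each ridge therefore divides the units into exactly two groups. Two ridges are related by a permutation exactly when their sets have the same size. A single repeated eigenvalue thus carries $N-1$ classes of ridges, and one ride finds only one of them. The remedy is to **take one generic step in the eigenspace and then branch over its $N-1$ ranks**. This finds every class once, and it does not require knowing which parameters are interchangeable. The proof is in Appendix B.2.

**The first update.** For $x\in V$ with distinct coordinates, let $\lambda_1>\dots>\lambda_n$ be the critical points of $p(z)=\prod_i(z-x_i)$. Define
$$u_k=\Big(\frac1{x_i-\lambda_k}\Big)_{i\le N},\qquad e_k=\frac{u_k}{|u_k|},\qquad q_k=\langle x,e_k\rangle=\frac N{|u_k|}.\tag{1}$$
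As $\alpha\to0$, the rank-$k$ eigenvector of $\mathcal H(\alpha v)$ tends to $e_k(v)$ (Appendix B.1). The numbers $q_k(v)$ are therefore the overlaps that RR compares.

**Theorem 2.** *Let $x$ be standard Gaussian in $V$. Listed in a uniformly random order, the numbers*
$$q_k(x)^2=-N^2\,\frac{p(\lambda_k)}{p''(\lambda_k)},\qquad k=1,\dots,N-1,$$
*are independent $\chi^2_1$ variables.*

The basis $(e_k)$ is a nonlinear function of $x$. Even so, the unordered overlaps have the same law as the absolute coordinates of $x$ in a fixed basis. This gives an exact analysis of RR's test that ends a ride when the overlap falls below a threshold.

**Corollary.** *Let $v$ be uniform on the unit sphere of $V$, and let $2^{-1/2}<\delta<1$. Then*
$$\mathbb P\big(\max_kq_k(v)\ge\delta\big)=(N-1)\,\mathbb P\big(\mathrm{Beta}(\tfrac12,\tfrac{N-2}2)\ge\delta^2\big).$$
*Conditionally on this event, the probability that the maximizing rank is $k$ tends, as $\delta\to1$, to*
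$$\binom Nk\frac{k^{k-1}(N-k)^{N-k-1}}{2(N-1)N^{N-2}}.\tag{2}$$

Shrinking the first step therefore does not ensure that the test is passed. Formula (2) is the law of the size of one side when a random edge is cut in a uniform labelled tree. It also shows that the random ordering in Theorem 2 cannot be dropped. Both results are proved in Appendix B.3.

**Which ridge is selected.** Let $v$ be uniform on the unit sphere of $V$. Let $k_N$ maximize $q_k(v)$, and put $e=e_{k_N}(v)$. By Theorem 1, the tracked ride converges to a ridge whose smaller group has $K_N=\min(k_N,N-k_N)$ units. In the next theorem the loss may be chosen freely for each $N$, subject to Section 2, and $\alpha\to0$ is taken first.

**Theorem 3.** *Let $\mathbb P(J=j)=\mathrm e^{-j}j^{j-1}/j!$ for $j\ge1$. As $N\to\infty$:*

*(i) We have $\mathbb P(K_N=1)\to1/\mathrm e$ and*
$$\Big(\frac1{\sum_ie(i)^4},\ \frac{\log K_N}{\log N}\Big)\ \Longrightarrow\ \Big(J,\ 1-\frac1J\Big).$$

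*(ii) With probability tending to one, the fixed-step ride converges to a ridge $\gamma_S$ with $|S|\in\{1,N-1\}$.*

The first update selects a vector spread almost evenly over $J$ units whose coordinates in $v$ nearly coincide. Exact tracking then carries along every unit with a more extreme coordinate. It splits off one unit about 37% of the time, $N^{1/2+o(1)}$ units about 14% of the time, and $N^{2/3+o(1)}$ units about 7% of the time. Almost all ridges are nearly balanced, yet both versions of RR reach such a ridge with probability tending to zero. The proofs are in Appendices B.4 and B.5.

## 4 Example

**The lever game.** In the coordination experiment of [1], two players earn $r_i$ if both choose lever $i$. Seven levers pay $1$, two pay $0.8$, and one pays $0.6$. Give each player a softmax policy, and let the loss be minus the expected reward.

The policy $\pi_i\propto1/r_i$, used by both players, is an invariant critical point. Let $\pi_*$ be the probability of each lever paying $1$. For logit displacements $y,y'$,
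$$\mathcal L=-\pi_*\,\frac{\mathbb E_\pi\mathrm e^{y+y'}}{\mathbb E_\pi\mathrm e^{y}\;\mathbb E_\pi\mathrm e^{y'}}.$$
The Hessian at the origin has zero diagonal blocks and off-diagonal blocks $-\pi_*(\operatorname{diag}\pi-\pi\pi^\top)$. Its eigenspace for $-\pi_*^2$ consists of the pairs $(y,y)$ with $y$ supported on the seven best levers and summing to zero. On this space,
$$\mathcal L=-\pi_*-\pi_*^2\Big(|y|^2+\sum_iy_i^3\Big)+O(|y|^4).$$

Both assumptions therefore hold with $N=7$. This one eigenvalue carries $126$ ridges in six classes. Take the threshold $\delta=0.95$ used in the tree experiments of [1]. As $\alpha\to0$, a random direction in this eigenspace passes the first overlap test with probability about $0.0063$.

## 5 Discussion

At a permutation-symmetric saddle, the possible beginnings of a ride form a finite list that is the same for all generic losses. Branching over ranks covers the classes in this list. The greatest-overlap rule, started at random, concentrates on very unequal splits.

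Our results describe a fixed neighbourhood of the saddle. They do not say that inequivalent ridges end at inequivalent minima. They also exclude saddles with $c=0$, as occurs for even losses, where higher derivatives decide the outcome.

## Broader Impact

This work is theoretical. Its practical message is that a search designed for diversity can have a strong selection bias. A type of solution should not be judged rare merely because repeated runs fail to produce it.

# Appendix

## A Related Work

The multiplicity bound in [1] concerns the spectrum at a single point. Arjevani [3] gives a much broader account of how symmetry creates Hessian multiplicities and how perturbations split them. Our question concerns the curves traced by the eigenvectors.

The directions $v_S$ are familiar. They are the generic branching directions for $\mathfrak S_N$-equivariant bifurcations [4, 5], and the eigenvectors of the cubic regular simplex tensor [6]. For $N=3$, the picture in $V$ is the classical star umbilic [7]. In bifurcation theory the branches consist of saddles. Here each direction carries a unique attracting ridge, and we identify the starting directions that lead to it. After rescaling, our limiting flow is the Benson–Gleich system [8] for that tensor. Their system can fail to converge in general. Lemma 2 proves convergence in this case for every rank and every start with distinct coordinates.

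The description of critical points as eigenvalues of a compressed diagonal matrix is classical [9]. So are deformations that move one critical value at a time, such as (6) below [10], and electrostatic characterizations of zeros, which go back to Stieltjes. Lemma 6 is a case of the Aomoto–Forrester extension [2] of Boole's identity. We include a proof for completeness.

Eigenvectors of the form (1) with Gaussian $x$ appear in the Anderson model on the complete graph [11]. The pairing of individual roots and critical points of random polynomials is studied in [12]. To our knowledge, neither the exact law in Theorem 2 nor the selection laws in Theorem 3 have appeared before.

## B Theoretical Results

### B.1 Reduction to a cubic

For $x\in V$, let $A(x)=P\operatorname{diag}(x)|_V$.

**Lemma 1.** *Near $0$ there are isometries $U(\theta):V\to\mathbb R^d$, smooth in $\theta$, onto the spectral subspace of $\mathcal H(\theta)$ for the eigenvalues near $\lambda_*$, with $U(0)$ the inclusion. For $y\in\mathbb R^d$, the operator*
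$$A_\alpha(y)=\frac{(U^\top\mathcal HU)(\alpha y)-\lambda_*I}{c\alpha}$$
*extends smoothly to $\alpha=0$, and $A_0(x)=A(x)$ for $x\in V$.*

*Proof.* The spectral projection $\Pi(\theta)$ is smooth, because these eigenvalues are separated from the rest. With $\iota$ the inclusion of $V$, take $U=\Pi\iota(\iota^\top\Pi\iota)^{-1/2}$. The numerator vanishes at $\alpha=0$, so the quotient is smooth. In the derivative of the numerator at $\alpha=0$, the terms that differentiate $U$ sum to $\lambda_*(U^\top U)'=0$. For $x\in V$, the remaining term is $cA(x)$. ∎

So if $A(x)$ has a simple eigenvalue, the corresponding eigenvector of $\mathcal H(\alpha y)$ is smooth in $(\alpha,y)$ near $(0,x)$. Eigenvectors for eigenvalues away from $\lambda_*$ become orthogonal to $V$ as $\alpha\to0$.

**Lemma 2.** *Let $x\in V$ satisfy $x_1\ge\dots\ge x_N$ and $x_k>x_{k+1}$. The $k$-th largest eigenvalue of $A(x)$ is simple. It is the zero $\lambda_k$ of $p'$ in $(x_{k+1},x_k)$, its eigenvector is $u_k$, and (1) holds. The solution of $\dot x=u_k(x)$ exists for all positive times and satisfies*
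$$|x|\to\infty,\qquad x/|x|\to v_{[k]},\qquad e_k(x)\to v_{[k]}.$$

*Proof.* Suppose that $p'(\lambda)=0\ne p(\lambda)$. The vector $u=(1/(x_i-\lambda))_i$ sums to zero, and $\operatorname{diag}(x)u=\mathbf 1+\lambda u$. Hence $A(x)u=\lambda u$ and $\langle x,u\rangle=N$. The characteristic polynomial of $A(x)$ is therefore $p'/N$ when the coordinates are distinct, and always by continuity. Interlacing gives the spectral claims.

Along the flow, the first $k$ coordinates increase and the others decrease. Also $\frac d{dt}|x|^2=2N$. Thus the solution exists for all positive times and $|x|\to\infty$. For $i,l$ in the same group,
$$\frac d{dt}(x_i-x_l)=-\frac{x_i-x_l}{(x_i-\lambda_k)(x_l-\lambda_k)},$$
and the denominator is positive. Differences within groups stay bounded, so $x/|x|\to v_{[k]}$.

Finally, $e_k(v_{[k]})$ is constant on each group and positive on the first, so it equals $v_{[k]}$. Continuity and scale invariance of $e_k$ give the last limit. ∎

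### B.2 Ridges leaving the saddle

Fix $S$ with $|S|=k$. Write $\theta=r(v_S+\zeta)$ with $\zeta\perp v_S$, and call $r$ the height.

**Lemma 3.** *There are $\rho,\eta,\tau_0>0$ and a norm $|\cdot|_*$ with the following properties.*

*(a) On the cone $\{0<r\le\rho,\ |\zeta|_*\le\eta\}$, the rank-$k$ eigenvalue is simple and negative. Its unit eigenvector $e$ is within angle $\pi/10$ of $v_S$, and $\langle\nabla\mathcal L,e\rangle<0$.*

*(b) Exactly one ridge $\gamma_S$ has initial tangent $v_S$.*

*(c) An integral curve of $e$ that starts in the cone at height $r_0$ stays in the cone up to height $\rho$, within $O(r_0^{1/8})$ of $\gamma_S$. So does the iteration $\theta^+=\theta+\alpha e(\theta)$, provided $\alpha\le\tau_0r_0$.*

*Proof.* By Lemmas 1 and 2, $e(r,\zeta)$ is smooth near $(0,0)$ and $e(0,0)=v_S$. Moreover $\langle\nabla\mathcal L,e\rangle/r\to\lambda_*$ there. This gives (a) for small $\rho,\eta$. Integral curves satisfy
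$$r\frac{d\zeta}{dr}=F(r,\zeta):=\frac e{\langle e,v_S\rangle}-v_S-\zeta.$$
Here $F(0,0)=0$ and $D_\zeta F(0,0)=B-I$, where $B=D_\zeta e(0,0)$. Since $e(0,\zeta)$ is a unit vector in $V$, the range of $B$ lies in $V\cap v_S^\perp$.

Let $v_S$ equal $s$ on $S$ and $-s'$ elsewhere, so that $s/s'=(N-k)/k$. Then $A(v_S)v_S=(s-s')v_S$. If $w\in V$ is supported on $S$, then $A(v_S)w=A(w)v_S=sw$. First-order perturbation gives $Bw=-(s/s')w$. Likewise $Bw=-(s'/s)w$ if $w\in V$ is supported off $S$. On $V\cap v_S^\perp$, the eigenvalues of $B-I$ are therefore
$$-\frac Nk\quad(k-1\text{ times}),\qquad-\frac N{N-k}\quad(N-k-1\text{ times}).\tag{3}$$

As $B$ is invertible on its range, $v_S^\perp=\ker B\oplus(V\cap v_S^\perp)$. Hence $B-I$ is diagonalizable, with eigenvalues at most $-1$. Choose an inner product $\langle\cdot,\cdot\rangle_*$ that makes an eigenbasis orthonormal. Taking $\eta$ small and then $\rho$ small, we have on the cone
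$$\langle F(r,\zeta)-F(r,\zeta'),\zeta-\zeta'\rangle_*\le-\tfrac12|\zeta-\zeta'|_*^2,\qquad|F(r,0)|_*\le\kappa r\le\eta/4$$
for a constant $\kappa$. Solutions therefore stay in the cone, and any two satisfy
$$|\zeta(r)-\zeta'(r)|_*\le2\eta(r_0/r)^{1/2}\qquad(r\ge r_0).\tag{4}$$

The solution with $\zeta(r_0)=0$ satisfies $|\zeta(r)|_*\le\kappa r$, by Gronwall's inequality. By (4), these solutions converge as $r_0\to0$ to a solution $\zeta_S=O(r)$. The resulting curve has unit tangent $e\to v_S$, so it is a ridge. Any ridge with initial tangent $v_S$ starts inside the cone. Its tangent there is an eigenvector close to $v_S$, hence equals $e$. Letting $r_0\to0$ in (4) proves uniqueness. This gives (b) and the continuous case of (c).

A discrete step has the form $\zeta^+=\zeta+\tau F(r,\zeta)$, where $\tau=1-r/r^+\le\alpha/r\le\tau_0$. For small $\tau_0\le1/2$, the map $\zeta\mapsto\zeta+\tau F(r,\zeta)$ with $\tau$ fixed is $(1-\tau/4)$-Lipschitz. It therefore preserves the ball $|\zeta|_*\le\eta$.

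The differential equation gives $d\zeta_S/dr=O(1)$ and $d^2\zeta_S/dr^2=O(1/r)$. Hence $\zeta_S$ obeys the same recursion with error $O(\tau^2r)=O(\tau\alpha)$. The distance $\Delta=|\zeta-\zeta_S(r)|_*$ then satisfies
$$\Delta^+\le(1-\tau/4)\Delta+O(\tau\alpha).$$
Since $\log(r^+/r)\le2\tau$, iteration gives $\Delta\le2\eta(r_0/r)^{1/8}+O(\alpha)$. Multiplying by $r$ proves (c). ∎

**Proof of Theorem 1.** Let $\gamma$ be a ridge with initial tangent $w$. For small $s>0$, the vector $U(\gamma(s))^\top\gamma'(s)$ is a unit eigenvector of $A_s(\gamma(s)/s)$. Letting $s\to0$ gives $A(w)w=\mu w$ for some $\mu$. So $w_i^2-\mu w_i$ does not depend on $i$, and $w$ takes exactly two values. Thus $w=v_S$ for some $S$, and Lemma 3(b) completes the classification.

Now divide the rank-$k$ ride by $\alpha$. By Lemma 1 and continuous dependence, it converges on bounded time intervals to the integral curve of $e_k$ from $v$. On such intervals the eigenvalue is simple and negative, and $\langle\nabla\mathcal L,e\rangle/\alpha\to\lambda_*q_k<0$. By Lemma 2, the limiting direction lies strictly inside the cone of $v_S$ after a finite time. The ride thus enters that cone at height $O(\alpha)$, and Lemma 3 applies. ∎

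### B.3 The law of the overlaps

Let $W=\{x\in V:x_1>\dots>x_N\}$. The roots and the critical points of $p$ both sum to zero. Partial fractions therefore give
$$\frac{Np(z)}{p'(z)}=z-\sum_j\frac{a_j}{z-\lambda_j},\qquad a_j=-\frac{Np(\lambda_j)}{p''(\lambda_j)}=\frac{q_j^2}N.\tag{5}$$
The last equality uses $(p'/p)'(\lambda_j)=-|u_j|^2$. For $a\in(0,\infty)^n$, define
$$\Psi_a(\lambda)_j=\lambda_j-\sum_{k\ne j}\frac{a_j+a_k}{\lambda_j-\lambda_k}.$$
This is the gradient of $\frac12|\lambda|^2-\sum_{j<k}(a_j+a_k)\log|\lambda_j-\lambda_k|$. Its derivative is
$$G=I+\sum_{j<k}\frac{a_j+a_k}{(\lambda_j-\lambda_k)^2}(\delta_j-\delta_k)(\delta_j-\delta_k)^\top\succeq I.$$
Each ordering of the coordinates defines a chamber of $\mathbb R^n$. On a chamber the potential is strongly convex and tends to infinity at the walls. Hence $\Psi_a$ maps each chamber diffeomorphically onto $\mathbb R^n$.

**Lemma 4.** *The map $x\mapsto a$ is a bijection from $W$ onto $(0,\infty)^n$. The critical points of $p$ form the unique decreasing solution of $\Psi_a(\lambda)=0$.*

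*Proof.* For any positive $a$ and decreasing $\lambda$, put $r(z)=\prod_j(z-\lambda_j)$ and
$$\tilde p(z)=r(z)\Big(z-\sum_j\frac{a_j}{z-\lambda_j}\Big).$$
The second factor increases from $-\infty$ to $\infty$ on each of $N$ intervals. So $\tilde p$ has $N$ distinct real roots, whose sum is $\sum_j\lambda_j$. On differentiating, the double poles cancel and
$$\frac{\tilde p'(z)}{r(z)}=N+\sum_j\frac{\Psi_a(\lambda)_j}{z-\lambda_j}.$$
Thus $\tilde p'=Nr$ exactly when $\Psi_a(\lambda)=0$, and in that case $\sum_j\lambda_j=0$. So $(\lambda,a)$ arises through (5) from a point of $W$, necessarily unique, exactly when $\Psi_a(\lambda)=0$. ∎

**Lemma 5.** *The map $x\mapsto q$ on $W$ has absolute Jacobian determinant $2^{-n}N\det G$.*

*Proof.* Let $D_k$ denote the derivative in the direction $u_k$. Put $M_{jk}=D_ka_j$ and $\Lambda_{jk}=D_k\lambda_j$. Since $u_k$ sums to zero,
$$D_kp(z)=-p(z)\sum_i\frac1{(z-x_i)(x_i-\lambda_k)}=-\frac{p'(z)}{z-\lambda_k}.\tag{6}$$
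Differentiating $p'(\lambda_j)=0$ and $\sum_j\lambda_j=0$ now gives
$$\Lambda_{jk}=\frac1{\lambda_j-\lambda_k}\quad(j\ne k),\qquad\Lambda_{kk}=\sum_{j\ne k}\frac1{\lambda_k-\lambda_j}.$$
This is also the matrix $-\partial\Psi_a/\partial a$. Differentiating $\Psi_a(\lambda)=0$ therefore yields
$$G\Lambda=\Lambda M.\tag{7}$$

We next find $\ker\Lambda$. We have $\Lambda t=0$ exactly when $\sum_kt_kD_kp'=0$, that is, when $\sum_kt_kD_kp$ is constant. By (6), this polynomial has degree less than $n$ and takes the value $-t_jp''(\lambda_j)$ at $\lambda_j$. The kernel is thus spanned by $t^0=(1/p''(\lambda_j))_j$. In that direction $p$ has derivative $-1$ and $p'$ is stationary. Hence (5) gives $Mt^0=Nt^0$.

The range of $\Lambda$ has dimension $n-1$ and lies in $\mathbf 1^\perp$, so it equals $\mathbf 1^\perp$. By (7), the map induced by $M$ on $\mathbb R^n/\ker\Lambda$ is conjugate to $G|_{\mathbf 1^\perp}$. Since $G\mathbf 1=\mathbf 1$, we obtain $\det M=N\det G$.

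Finally, the vectors $e_k=q_ku_k/N$ form an orthonormal basis of $V$. The derivative of $q_j=\sqrt{Na_j}$ along $e_k$ is $M_{jk}q_k/(2q_j)$. This matrix has determinant $2^{-n}\det M$. ∎

**Lemma 6** (Aomoto–Forrester [2]). *For every $y\in\mathbb R^n$,*
$$R(y):=\sum_{\lambda:\,\Psi_a(\lambda)=y}\frac1{\det G(\lambda)}=1.$$

*Proof.* The function $R$ is continuous and at most $n!$. Take a Schwartz function $\chi$ with $\chi(0)=1$ and Fourier support in the unit ball. Let $R_\epsilon$ be the density of the image of $\chi(\epsilon\lambda)\,d\lambda$ under $\Psi_a$. Then $R_\epsilon\to R$ pointwise and boundedly as $\epsilon\to0$.

For a unit vector $\omega$ and $s>\epsilon$, consider
$$\widehat R_\epsilon(s\omega)=\int\chi(\epsilon\lambda)\exp\big(\mathrm is\langle\omega,\Psi_a(\lambda)\rangle\big)\,d\lambda.$$
On almost every line $\lambda=\lambda^0+t\omega$, the inner product has the form $t+\text{const}-\sum_hc_h/(t-t_h)$, with real constants and $c_h>0$. For $\operatorname{Im}t>0$, its imaginary part is at least $\operatorname{Im}t$. By the Paley–Wiener estimate, the integrand is analytic there and is $O\big((1+|t|)^{-2}\mathrm e^{-(s-\epsilon)\operatorname{Im}t}\big)$. Shifting the contour upward shows that the integral over the line is zero.

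It follows that $\widehat R$ is supported at the origin. So $R$ is a bounded polynomial, hence a constant.

To find the constant, let $y\to\infty$ along a ray inside one chamber. The preimage $\lambda$ in that chamber satisfies $|\lambda-y|\le|y-\Psi_a(y)|\to0$, because $G\succeq I$. Hence $G(\lambda)\to I$. For the preimage in any other chamber, $|\Psi_a(\lambda)-\lambda|\to\infty$. Its smallest coordinate gap therefore tends to zero, and $\det G\to\infty$. Thus $R=1$. ∎

**Proof of Theorem 2.** Let $\Delta(q)$ be $\det G$ at the decreasing zero of $\Psi_a$, where $a_j=q_j^2/N$. Sorting the zero in another chamber permutes $a$ and preserves the determinant. So Lemma 6 at $y=0$ says that $\sum_{\sigma\in\mathfrak S_n}1/\Delta(\sigma q)=1$. For a nonnegative symmetric function $f$, Lemmas 4 and 5 give
$$\int_Vf(q(x))\,dx=\frac{N!\,2^n}N\int_{(0,\infty)^n}\frac{f(q)}{\Delta(q)}\,dq=2^n\int_{(0,\infty)^n}f(q)\,dq.$$
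The second equality averages over $\mathfrak S_n$. Since $|x|^2=\sum_kq_k^2$, we may include the Gaussian density in $f$. This proves the theorem. ∎

**Proof of the Corollary.** Write $v=x/|x|$ with $x$ Gaussian. By Theorem 2, the $q_k(v)^2$ in random order have the Dirichlet law with all parameters $1/2$. At most one of them exceeds $1/2$, which gives the first formula.

As $\delta\to1$, the conditioning set shrinks to the points $v_S$. Indeed, every limit point satisfies $A(v)v=\mu v$. Near $v_S$ the maximizing rank is $k=|S|$, and the condition reads $|e_k(v)-v|^2\le2(1-\delta)$. In the coordinate $\zeta\in V\cap v_S^\perp$, we have $e_k(v)-v=(B-I)\zeta+O(|\zeta|^2)$.

By (3), the measure of this neighbourhood is asymptotically proportional to $k^{k-1}(N-k)^{N-k-1}$. There are $\binom Nk$ sets of size $k$. The product counts labelled trees with a marked directed edge that has $k$ vertices on its tail side. By Cayley's formula, the sum over $k$ is $2(N-1)N^{N-2}$. ∎

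### B.4 The ridge selected by a random direction

Let $X_1,\dots,X_N$ and $Z$ be independent standard normal variables, and put $v=PX/|PX|$. The quantities $e_k$ and $q_k=N/|u_k|$ are translation invariant, so we compute them from $X$. This does not change the maximizing rank.

Define $b$ by $\mathbb P(Z^2>b)=1/N$, so that $b\sim2\log N$. Fix $j\ge1$ and $R>1$. For $C\subset[N]$ with $|C|=j$, put
$$m=\frac1j\sum_{i\in C}X_i,\qquad t=\frac{jm^2-b}2,\qquad\xi_i=\frac Nj(X_i-m)\quad(i\in C).$$
Call $C$ a *candidate* if $m>0$, $|t|\le R$, $|\xi|\le R$, and the $\xi_i$ are pairwise at least $1/R$ apart.

We call the points outside $C$ the *background*. Let $Q$ be the largest squared overlap computed from the background alone. It is independent of $(X_i)_{i\in C}$. By Theorem 2, it has the law of the maximum of $N-j-1$ independent $\chi_1^2$ variables. Therefore
$$\mathbb P(Q\le b+2s)\to\exp(-\mathrm e^{-s})\quad\text{uniformly in }s.\tag{8}$$

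**Lemma 7.** *Condition on values $(X_i)_{i\in C}$ that make $C$ a candidate. Uniformly in these values, the following hold with probability $1-o(1)$.*

*(a) There is a critical point $\mu$ whose overlap $q$ and rank $k$ satisfy*
$$q^2=b+2t-2j-|\xi|^2+O(1/m),\qquad k=N^{1-1/j+o(1)}.$$

*(b) Its eigenvector is $\mathbf 1_C/\sqrt j+O(1/m)$ in Euclidean norm. The entries on $C$ are pairwise at least $2/\log N$ apart.*

*(c) If $Q\le3\log N$, every other squared overlap is at most $\max(Q,4j^2R^2)+o(1)$.*

*Proof.* **The background.** Let $g(z)=\sum_{i\notin C}1/(z-X_i)$ and $\ell=N^{-1+1/(2j)}$. On $[m-1,m+1]$ the normal density is $N^{-1/j+o(1)}$. So with probability $1-o(1)$, no background point lies within $\ell$ of $m$.

The variable $Y=\mathbf 1_{|m-Z|>\ell}/(m-Z)$ satisfies
$$\mathbb EY^2\le1+N^{1-3/(2j)+o(1)}=o(N^{1-1/(2j)}),\qquad\mathbb EY=m^{-1}+m^{-3}+O(m^{-5}).$$
For the mean, expand $1/(m-Z)$ geometrically on $|Z|\le m/2$. The complement contributes at most $\mathbb P(|Z|>m/2)+N^{-1/j+o(1)}\log(1/\ell)$, which is $O(m^{-5})$.

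By the inequalities of Markov and Chebyshev, with probability $1-o(1)$,
$$|g'(m)|\le N^{2-1/(2j)},\qquad|g(m)-(N-j)\mathbb EY|\le N^{1-1/(4j)}.$$
Put $w=(\log N)^3/N$. Since $w=o(\ell)$, throughout the window $|z-m|\le w$ we obtain
$$g(z)=\frac Nm\big(1+m^{-2}+O(m^{-4})\big),\qquad|g'(z)|\le4N^{2-1/(2j)}.\tag{9}$$
We may also assume that all $|X_i|\le\log N$.

**Inside the window.** Critical points solve $\sum_{i\in C}1/(X_i-z)=g(z)$. There is none to the right of the points of $C$, since $g>0$. There are $j-1$ between them. Each of these is within $2jR/N$ of a root, so its overlap is at most $2jR$.

By (9) and monotonicity, there is exactly one more in the window, to the left of the points of $C$. Write it as $\mu=m-jD/N$. Then
$$\frac1j\sum_{i\in C}\frac1{D+\xi_i}=\frac{g(\mu)}N.$$
All denominators are positive and $|\xi|\le R$, so $D=m+O(1)$. Put $\sigma^2=|\xi|^2/j$. Expanding and using $\sum_i\xi_i=0$ gives
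$$D=m\Big(1+\frac{\sigma^2-1}{m^2}+O(m^{-3})\Big),$$
$$\frac1{q^2}=\frac1{j^2}\sum_{i\in C}\frac1{(D+\xi_i)^2}+\frac{|g'(\mu)|}{N^2}=\frac1{jD^2}\Big(1+\frac{3\sigma^2}{m^2}+O(m^{-3})\Big).$$
Hence $q^2=jm^2-2j-j\sigma^2+O(1/m)$, as claimed.

The rank of $\mu$ is $j$ plus the number of background points above $m$. That number is binomial, with mean $N^{1-1/j+o(1)}$ if $j\ge2$ and bounded mean if $j=1$. Chebyshev's inequality completes (a).

The entries of the eigenvector on $C$ are $q/(j(D+\xi_i))=j^{-1/2}+O(1/m)$. They differ from one another by at least a constant times $1/m$. The squared norm off $C$ is $q^2|g'(\mu)|/N^2=o(m^{-2})$. This gives (b).

**Outside the window.** Let $\mu'$ be a critical point with $|\mu'-m|>w$, and let $q'$ be its overlap. Then $|g(\mu')|\le2j/w$. The point $\mu'$ lies between two background points. Otherwise all terms of $g(\mu')$ would have one sign, giving $|g(\mu')|\ge(N-j)/(2\log N)>2j/w$.

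Let $\nu$ be the zero of $g$ in the same gap, and put
$$h(z)=\sqrt{-g'(z)}=\Big(\sum_{i\notin C}(z-X_i)^{-2}\Big)^{1/2}.$$
An $\ell^3$ norm is at most the corresponding $\ell^2$ norm, so $|h'|\le h^2=-g'$. Integrating from $\nu$ to $\mu'$ gives
$$\frac N{q'}\ge h(\mu')\ge h(\nu)-|g(\mu')|\ge\frac{N-j}{\sqrt Q}-\frac{2jN}{(\log N)^3}.$$
If $Q\le3\log N$, this implies $q'^2\le Q+O((\log N)^{-3/2})$. This proves (c). ∎

**Proof of Theorem 3(i).** Let $\mathcal E_C^+$ be the event that $C$ is a candidate, the conclusions of Lemma 7 hold, and $\mu$ has the largest overlap. Define $\mathcal E_C^-$ in the same way for $-X$. By Lemma 7 and (8), the conditional probability of $\mathcal E_C^+$ given candidate values $(t,\xi)$ is at least
$$\exp\big(-\mathrm e^{-t+j+|\xi|^2/2}\big)-o(1).$$

The vector $\xi$ lies in the $(j-1)$-dimensional space of vectors summing to zero. The mean and deviations of a Gaussian sample are independent. So on the candidate region, the density of $(t,\xi)$ is
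$$(1+o(1))\,\frac{\mathrm e^{-t}}{2N}\Big(\frac jN\Big)^{j-1}(2\pi)^{-(j-1)/2}.$$
Summing over the $\binom Nj$ sets and both signs gives
$$\liminf_{N\to\infty}\sum_{|C|=j,\,\pm}\mathbb P(\mathcal E_C^\pm)\ge\frac{j^{j-1}}{j!}\iint\mathrm e^{-t}\exp\big(-\mathrm e^{-t+j+|\xi|^2/2}\big)\frac{dt\,d\xi}{(2\pi)^{(j-1)/2}},$$
where the integral is over the candidate region. As $R\to\infty$, that region exhausts the whole space up to a null set. The integral over $t\in\mathbb R$ equals $\mathrm e^{-j-|\xi|^2/2}$. The right side therefore increases to $\mathrm e^{-j}j^{j-1}/j!$.

These limits sum to one, since the tree function $\sum_jj^{j-1}z^j/j!$ equals $1$ at $z=1/\mathrm e$. For fixed $j_0$ and large $N$, the events $\mathcal E_C^\pm$ with $|C|\le j_0$ are disjoint, by Lemma 7(b). Hence for every $\epsilon>0$ there are $j_0$ and $R$ with
$$\liminf_{N\to\infty}\mathbb P\Big(\bigcup_{|C|\le j_0,\,\pm}\mathcal E_C^\pm\Big)\ge1-\epsilon.\tag{10}$$
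On $\mathcal E_C^\pm$ with $|C|=j$, the pair in the theorem equals $(j,1-1/j)+o(1)$. Since the lower bounds exhaust all the probability, convergence in distribution follows. It also gives $\limsup\mathbb P(K_N=1)\le1/\mathrm e$.

For the matching lower bound, suppose that $\mathcal E^+_{\{i\}}$ holds and $K_N\ne1$. Then $X_l>X_i$ for some $l$, and one of three things happens.

- We have $X_l^2>b+2R$. Such an $l$ exists with probability at most $\mathrm e^{-R}+o(1)$.
- The set $\{l\}$ is a candidate for which Lemma 7 fails. This has probability $o(1)$, because the expected number of singleton candidates is bounded.
- Lemma 7(a) applies to both $i$ and $l$. Since $i$ has the larger overlap, $0<X_l^2-X_i^2=O(1/\sqrt{\log N})$. By the density above, the expected number of such candidate pairs is $o(1)$.

The negative sign is symmetric. Letting $R\to\infty$ gives $\mathbb P(K_N=1)\to1/\mathrm e$. ∎

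### B.5 Fixed steps

**Proof of Theorem 3(ii).** By (10) and symmetry, it suffices to work on $\mathcal E_C^+$ with $j=|C|$ and $R$ fixed and $N$ large. We may assume $\max_i|v_i|\le N^{-1/3}$, which holds with probability $1-o(1)$.

We first study the limiting iteration $x^{(1)}=v$, $x^{(t+1)}=x^{(t)}+f_t$. Here $f_0=v$, and $f_t$ is the unit eigenvector of $A(x^{(t)})$ closest to $f_{t-1}$. The vector $f_1$ is described by Lemma 7(b).

**The second update.** Put $y=v+f_1$. Its coordinates off $C$ are $o(1)$. Those on $C$ are $j^{-1/2}+o(1)$, are at least $1/\log N$ apart, and have the same order as those of $f_1$. For $i\in C$ and $z=y_i-4/N$,
$$\sum_l\frac1{z-y_l}\ge\frac N2-\frac N4-O(\log N)>0.$$
The sum tends to $-\infty$ as $z\uparrow y_i$. So $A(y)$ has a simple eigenvalue in $(y_i-4/N,y_i)$. By (1), its eigenvector is $\delta_i+O(N^{-1/2})$, whose overlap with $f_1$ is $f_1(i)+O(N^{-1/2})$.

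The squares of these $j$ overlaps sum to $1-o(1)$, so all other overlaps are $o(1)$. The maximizer is therefore unique and equals $f_2=\delta_{i_*}+O(N^{-1/2})$, where $i_*$ indexes the largest coordinate of $y$. Consequently $x^{(3)}$ has the following property.

$(*)$ Coordinate $i_*$ exceeds the next largest by a gap $\Gamma\ge1/2$, and the other coordinates lie in an interval of length $2$.

**Later updates.** Suppose that $x$ satisfies $(*)$. The top eigenvalue of $A(x)$ obeys
$$\frac1{x_{i_*}-\lambda_1}=\sum_{l\ne i_*}\frac1{\lambda_1-x_l}\ge\frac n{\Gamma+2}\ge\frac n{5\Gamma}.$$
For large $N$, it follows that $\lambda_1-x_l\ge\Gamma/2$ for $l\ne i_*$, that $1/|u_1|\le\Gamma^2/4$, and that $e_1(x)=\delta_{i_*}+O(N^{-1/2})$. These bounds are uniform in $x$. If the previous direction is $\delta_{i_*}+O(N^{-1/2})$, the rule therefore selects $e_1(x)$.

This step increases $\Gamma$ by at least $1/2$. For $l,l'\ne i_*$, it multiplies $x_l-x_{l'}$ by
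$$1-\frac1{|u_1|(\lambda_1-x_l)(\lambda_1-x_{l'})}\in[0,1).$$
So $(*)$ persists. By induction $|x^{(t)}|\to\infty$, and both $x^{(t)}/|x^{(t)}|$ and $f_t$ tend to $v_{\{i_*\}}$.

**The actual loss.** Fix $N$ and $v$. At every step above, the maximizer is unique and its eigenvalue is simple. By Lemma 1 and induction, $\theta_t/\alpha\to x^{(t)}$ for each fixed $t$ as $\alpha\to0$, and the chosen eigenvectors converge as well.

Take $t$ large and then $\alpha$ small. The point $\theta_t$ lies in the cone of Lemma 3 for $S=\{i_*\}$, at a height $r_0=O(\alpha)$ with $\alpha\le\tau_0r_0$, and the chosen direction is that cone's eigenvector $e$. Any two values of $e$ in the cone have overlap at least $\cos(\pi/5)>2^{-1/2}$. The rule therefore keeps choosing $e$. By Lemma 3(c), the ride converges to $\gamma_{\{i_*\}}$.

On $\mathcal E_C^-$ the limiting iteration changes sign, and the ride converges to $\gamma_{[N]\setminus\{i_*\}}$. ∎
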